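# How large must a reused Hessian sub-sample be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sub-sampled Newton methods minimize an average of $n$ functions on $\mathbb R^p$ using exact gradients and a Hessian estimated from $m$ of the functions. For well-conditioned problems, Erdogdu and Montanari showed that $m\asymp\log p$ suffices if the sub-sample is redrawn at each step. If it is reused, their bound requires $p$ times a logarithm. We determine the worst-case cost of reuse. It is governed by $\rho$, the initial error in units of the distance over which an individual Hessian can change appreciably. For $\rho\ge p$, order $p\log\rho$ samples are necessary, so their bound is sharp, including the logarithm. With fewer samples, the iterates can encode the sub-sample and fall into a cycle. For smaller $\rho$ we prove a new convergence guarantee and a matching lower bound. The required size grows like $\rho^{4/3}$ if the full-Hessian iteration converges in one step, like $\rho^{\log_2\log\rho}$ if it converges quadratically, and like $\rho^{\Theta(\log\rho)}$ if it converges linearly. As a consequence, eigenvalue thresholding can make a convergent method cycle.

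## 1 Introduction

Consider the finite-sum problem
$$
\underset{\theta\in\mathcal C}{\text{minimize}}\ \ f(\theta):=\frac1n\sum_{i=1}^nf_i(\theta),
$$
where $\mathcal C\subset\mathbb R^p$ is closed and convex. A sub-sampled Newton method multiplies the full gradient by a scaling matrix built from $m$ of the Hessians $\nabla^2f_i$. The $m$ indices can be redrawn at every iteration, or drawn once and kept. Keeping them is natural when only a small part of the data is stored on the machine that forms the matrix.

Erdogdu and Montanari [EM15] analyzed both options for their algorithm NewSamp. For independent sub-samples, sampling contributes a term of order $\sqrt{\log(p)/m}$ to the contraction factor. For sequentially dependent sub-samples, including a fixed one, their Theorem 3.4 gives a term of order
$$
\sqrt{\frac pm\log\frac{\operatorname{diam}(\mathcal C)^2M^2m}{K^2}}. \tag{1.1}
$$
Here $K$ bounds the individual Hessians, $M$ is their Lipschitz constant, and the condition number is treated as a constant.

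The factor $p$ comes from controlling the sub-sampled Hessian at every point of $\mathcal C$. Since the algorithm visits few points, this factor could be an artifact of the proof. We decide when it is. Our results are the following.

1. The term (1.1) cannot be replaced by one of smaller order. On problems with strongly convex components and bounded condition number, a fixed sub-sample of size $cp\log\rho$ can lead to a cycle, while $C\log p$ fresh samples per step give linear convergence.
2. For sub-sample sizes between $C\log^5p$ and $p$, we find the largest $\rho$ for which reuse is safe, up to logarithmic factors. It is an explicit function of $m$ and of the two coefficients in the composite rate of [EM15].
3. If either coefficient is a positive constant, no sample size polynomial in $\rho$ and $\log p$ suffices.
4. There is a quadratic objective on which NewSamp cycles, although the same iteration with the same sub-sample converges without eigenvalue thresholding.

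Section 2 recalls the algorithm and explains the mechanism. Section 3 states the main theorems, and Section 4 evaluates them in three regimes. The proofs are in Appendix A, with auxiliary results in Appendix B.

### 1.1 Related Work

Hessian sub-sampling was developed in [Mar10, BCNN11]. The analyses that followed [EM15], such as [RM19, BBN19, YLZ21], use sub-samples that are independent of the current iterate. For ridge regression, [MLD26] prove better guarantees for fresh sketches than those known for a fixed one. There the sampled matrices do not depend on the iterate, so the effect studied here is absent.

Fixed sub-samples are central to statistical preconditioning, where a covering argument produces the same factor $p$ [ZX15]. The closest work is that of Hendrikx et al. [HXB+20]. They describe two ways to handle the dependence between iterate and sub-sample for general losses: pay the factor $p$, or stay in a neighborhood corresponding to $\rho\lesssim1$. For linear prediction models they remove the dimension, obtaining a uniform error of order $(K+MD)/\sqrt m$ on a ball of radius $D$. We enlarge the safe neighborhood for general losses to its true size, up to logarithms. We know of no earlier lower bound on the cost of reuse for these Newton iterations.

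Two ideas come from learning theory. Encoding the sample in the iterates is used to show that gradient descent overfits in stochastic convex optimization [AKL21, SSK24, Liv24], following [Fel16]. Those works sample the gradient of a Lipschitz loss. Here the gradient is exact and the Hessians are Lipschitz, so the encoding starts out faint and has to be amplified. Our upper bound uses algorithmic stability [BE02], and Lemma 3.2 adapts the dyadic argument of [FV19, BKZ20] to matrices.

## 2 NewSamp with a fixed sub-sample

Let $p\ge2$ and $1\le r\le p-1$. Norms are Euclidean or spectral, and eigenvalues are listed in decreasing order. The letters $c,C$ denote positive absolute constants that may change from line to line.

Draw $S=(s_1,\dots,s_m)$ uniformly from $[n]$ with replacement, and write
$$
\mathbf H(\theta)=\nabla^2f(\theta),\qquad \mathbf H_S(\theta)=\frac1m\sum_{j=1}^m\nabla^2f_{s_j}(\theta).
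$$
For a positive semidefinite $\mathbf A$, obtain $\mathbf Q(\mathbf A)$ by raising all eigenvalues below $\lambda_{r+1}(\mathbf A)$ to that value and then inverting. NewSamp with a fixed sub-sample and step size $\eta\in[1/2,1]$ is
$$
\hat\theta^{t+1}=\mathcal P_{\mathcal C}\Big(\hat\theta^t-\eta\,\mathbf Q\big(\mathbf H_S(\hat\theta^t)\big)\nabla f(\hat\theta^t)\Big), \tag{2.1}
$$
where $\mathcal P_{\mathcal C}$ is the Euclidean projection and $\hat\theta^0$ is deterministic. The choice $r=p-1$ is the plain sub-sampled Newton method.

The following informal picture guides both proofs. Choose units in which the curvature and $M$ equal one. Suppose the errors of the full-Hessian iteration are $\rho d_0,\rho d_1,\dots$, with $d_0=1$.

Changing one index of $S$ moves $\hat\theta^1$ by about $\rho/m$. If two runs are a distance $a$ apart at time $t$, their scaling matrices can differ by $a$. The gradient has size $\rho d_t$, so the runs can be $a\rho d_t$ apart one step later. After $T$ steps the separation can reach
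$$
\rho^Td_0\cdots d_{T-1}/m .
$$
Once this exceeds a constant, each sub-sample can be sent to a region of its own, where exactly the sampled functions have misleading curvature.

One correction is needed. Sampling noise can leave an error $\rho/\sqrt m$ after the first step, even if $d_1=0$. Two steps then suffice when $\rho^2\gtrsim m^{3/2}$.

## 3 Theoretical results

Let $\theta_*\in\mathcal C$ satisfy $\nabla f(\theta_*)=0$. Suppose that $\hat\theta^0$ lies in $\mathcal B=\{\theta\in\mathcal C:\|\theta-\theta_*\|\le D\}$.

**Assumption 1 (Bounded Lipschitz Hessians).** On $\mathcal B$, each $\nabla^2f_i$ is $M$-Lipschitz and satisfies $0\preceq\nabla^2f_i\preceq K\mathbf I$.

**Assumption 2 (Composite rate with the full Hessian).** For $\theta\in\mathcal B$ we have $\lambda_{r+1}(\mathbf H(\theta))\ge\lambda>0$, and the map $G(\theta)=\theta-\eta\mathbf Q(\mathbf H(\theta))\nabla f(\theta)$ satisfies
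$$
\|G(\theta)-\theta_*\|\le\phi(\|\theta-\theta_*\|),\qquad \phi(x)=\xi_1x+\xi_2x^2/D .
$$
The coefficients obey $\xi_1\ge1-\eta$, $\xi_2\ge0$ and $\xi_1+\xi_2\le1/2$.

The argument of [EM15], applied to the full sample, gives such a bound with $\xi_1=\sup_{\mathcal B}(1-\eta\lambda_p/\lambda_{r+1})$ and $\xi_2=\eta M_nD/(2\lambda)$. Here $M_n$ is the Lipschitz constant of $\mathbf H$, which can be much smaller than $M$.

Set $\kappa=K/\lambda$ and $\rho=MD/\lambda$. Let $d_0=1$ and $d_{t+1}=\xi_1d_t+\xi_2d_t^2$. With the convention $1/0=\infty$, define
$$
\Psi_T=\Big(\frac{m}{d_0\cdots d_{T-1}}\Big)^{1/T},\qquad \Psi=\min\Big\{m^{3/4},\ \min_{T\ge1}\Psi_T\Big\}. \tag{3.1}
$$

### 3.1 Lower bound

**Theorem 3.1.** *Let $m\ge C$, and let $p,r,\eta,\xi_1,\xi_2$ take any of the values allowed above. There is a problem with $\mathcal C=\mathbb R^p$ that satisfies Assumptions 1 and 2 with*
$$
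c\lambda\mathbf I\preceq\nabla^2f_i\preceq C\lambda\mathbf I\ \text{ on }\mathbb R^p,\qquad \rho\le C\exp(Cm/p)\,\Psi ,
$$
*and has the following properties.*

1. *With probability at least $9/10$, iteration (2.1) enters a cycle of period two at distance at least $c\lambda/M$ from $\theta_*$.*
2. *With independent sub-samples of any size at least $C\log p$, we have $\mathbb E\|\hat\theta^t-\theta_*\|\le(3/4)^tD$.*
3. *If $\xi_1=1-\eta$, then $M_nD\le C\xi_2\lambda$. In particular, $f$ is then quadratic when $\xi_2=0$.*

The construction has $n=2m$. Repeating each $f_i$ equally often makes $n$ arbitrarily large without changing the law of the iterates. The cycling runs stay within distance $D$ of $\theta_*$, so projecting onto any convex set containing that ball does not affect them.

### 3.2 Matching upper bound

Call a function $\vartheta(S)$ *$a$-stable* if changing one index of $S$ moves it by at most $a$. The sub-sampled Hessian remains accurate at stable points.

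**Lemma 3.2.** *Let Assumption 1 hold and let $\vartheta:[n]^m\to\mathcal B$ be $a$-stable. For $\delta\in(0,1/2]$ and $\ell=\log(mp/\delta)$, with probability at least $1-\delta$,*
$$
\|\mathbf H_S(\vartheta(S))-\mathbf H(\vartheta(S))\|\le CK\sqrt{\ell/m}+CMa\ell^2 .
$$

**Theorem 3.3.** *Let Assumptions 1 and 2 hold, let $\delta\in(0,1/2]$, and put $\Lambda=C\kappa\log(mp/\delta)$. If*
$$
m\ge\Lambda^5\qquad\text{and}\qquad\rho\le\Lambda^{-10}\Psi,
$$
*then with probability at least $1-\delta$, iteration (2.1) satisfies*
$$
\|\hat\theta^{t+1}-\theta_*\|\le\tfrac34\|\hat\theta^t-\theta_*\|\qquad\text{for all }t\ge0 .
$$
*The same conclusion holds if instead $m\ge C_\kappa\{p\log(2+\rho)+\log(1/\delta)\}$, where $C_\kappa$ depends only on $\kappa$.*

The last sentence is the covering bound of [EM15], restated in our setting.

### 3.3 The critical radius

Fix $\kappa$ to be a sufficiently large absolute constant. Let $\rho_*$ be the supremum of those $\rho$ for which (2.1) converges to $\theta_*$ with probability at least $1/2$ on every problem satisfying Assumptions 1 and 2.

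**Corollary 3.4.** *For $p\ge C$,*
$$
\begin{aligned}
c\,\Psi/\log^{10}p\ \le\ \rho_*\ \le\ C\,\Psi&\qquad\text{if }\ C\log^5p\le m\le p,\\
c\,m/p\ \le\ \log\rho_*\ \le\ C\,m/p&\qquad\text{if }\ m\ge p\log p .
\end{aligned}
$$

The lower bound also transfers to the model of i.i.d. observations used in [EM15].

**Corollary 3.5.** *Theorem 3.4 of [EM15] becomes false if its sampling term is multiplied by a sufficiently small absolute constant. Counterexamples exist for every $p\ge C$, every $r$ and every $m\ge p\log p$.*

## 4 Examples

### 4.1 Quadratic objectives

Let $f$ be quadratic, $r=p-1$ and $\eta=1$. The individual $f_i$ need not be quadratic. Then $\xi_1=\xi_2=0$ and $\Psi=m^{3/4}$.

### 4.2 Newton's method inside its basin

Let $\xi_1=0$ and fix $\xi_2>0$. Then $d_t=\xi_2^{2^t-1}$, so
$$
\log\Psi_T=\frac{\log m+(2^T-T-1)\log(1/\xi_2)}{T}.
$$
Choosing $2^T\asymp\log m/\log\log m$ gives $(1+o(1))\log m/\log_2\log m$. This is asymptotically the minimum, since any $T>(1+\epsilon)\log_2\log m$ makes the second term exceed $\log m$ for large $m$. By part 3 of Theorem 3.1, a small $\xi_2$ places the starting point of the hard instance inside the classical basin of Newton's method.

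### 4.3 Damping and eigenvalue thresholding

Fix $\xi_1>0$. Then $d_t\asymp\xi_1^t$, and
$$
\log\Psi_T=\frac{\log m}{T}+\frac T2\log(1/\xi_1)+O(1).
$$
Hence $\Psi\asymp\exp\sqrt{2\log(1/\xi_1)\log m}$, with constants depending on $\xi_1$. Thresholding alone can produce this regime, with unit steps and a quadratic objective.

**Theorem 4.1.** *Let $m\ge C$, $\eta=1$, $r\le p-2$, $\xi_2=0$ and $m^{-1/2}\le\xi_1\le1/2$. Theorem 3.1 holds with $\exp(Cm/r)$ in place of $\exp(Cm/p)$ for a problem whose objective is*
$$
f(\theta)=\tfrac12\,\theta^T\operatorname{diag}(2\mathbf I_r,\ \mathbf I_{p-r-1},\ 1-\xi_1)\,\theta .
$$

Take $\xi_1=1/2$ and $m=r=\lfloor p/2\rfloor$. Then $\rho\le\exp(C\sqrt{\log p})$, and NewSamp cycles with probability at least $9/10$. Without thresholding, the same problem falls under Section 4.1. By Theorem 3.3, the plain method with the same sub-sample converges with probability at least $1-1/p$ for large $p$.

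### 4.4 Sample sizes

The table collects the three regimes and inverts $\Psi$.

| Full-Hessian iteration | $\Psi$ | $N(\rho)$ |
|---|---|---|
| One step: $\xi_1=\xi_2=0$ | $m^{3/4}$ | $\rho^{4/3}$ |
| Quadratic: $\xi_1=0<\xi_2$ | $m^{(1+o(1))/\log_2\log m}$ | $\rho^{\log_2\log\rho}$ |
| Linear: $\xi_1>0$ | $\asymp\exp\sqrt{2\log(1/\xi_1)\log m}$ | $\exp\dfrac{\log^2\rho}{2\log(1/\xi_1)}$ |

Fix $\kappa,\xi_1,\xi_2$, and let $\rho\to\infty$ with $\log\log p=o(\log\rho)$. By Theorems 3.1 and 3.3, the size above which a fixed sub-sample is safe is
$$
m_*=\min\{N(\rho),\ p\log\rho\}^{1+o(1)} .
$$
For $\rho\ge p\ge C$ we have the sharper statement $m_*\asymp p\log\rho$. Indeed, $m=\lfloor cp\log\rho\rfloor$ then satisfies $C\exp(Cm/p)m^{3/4}\le\rho$.

## 5 Conclusion

The exponential gap between the two sub-sampling schemes in [EM15] is a property of the algorithm. For $m\le p$, the dimension factor can be removed precisely when $\rho$ is below $\Psi$, up to logarithmic factors. Our lower bounds concern constant step sizes and worst-case losses. They do not cover line searches or generalized linear models. We have not optimized the logarithmic factors or the dependence on $\kappa$.

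## A Proofs of Theorems and Lemmas

### A.1 Proof of Theorems 3.1 and 4.1

We prove the two theorems together, with $\theta_*=0$, $\lambda=1$ and $M$ an absolute constant. We first choose $f$, then prescribe a trajectory for each typical sub-sample. Finally we split $f$ into functions $f_i$ that realize these trajectories.

**Step 1: scales.** Let $k=p-1$ for Theorem 3.1 and $k=r$ for Theorem 4.1. Choose a small absolute constant $c_0$, and then a large absolute constant $C_1$. Put
$$
\epsilon=64^{-m/k},\qquad b=C_1/\epsilon,\qquad D=b^2\Psi .
$$
This gives the claimed bounds on $\rho=MD$. Note that $d_t\le d_1^t\le2^{-t}$.

*Case 1: $d_1\ge m^{-1/2}$.* Here $\Psi_2\le m^{3/4}<\Psi_1$ and $\Psi_T\ge2^{(T-1)/2}$. Hence $\Psi=\Psi_T$ for some $2\le T\le m$. From $\Psi_T^Td_{T-1}=\Psi_{T-1}^{T-1}\ge\Psi_T^{T-1}$ we get $\Psi d_{T-1}\ge1$. Set $D_t=Dd_t$.

*Case 2: $d_1<m^{-1/2}$.* This occurs only in Theorem 3.1. Now $\Psi_T\ge m^{1/T+(T-1)/4}\ge m^{3/4}$ for all $T$, so $\Psi=m^{3/4}$. Set $T=2$, $D_0=D$ and $D_1=Dm^{-1/2}$.

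In both cases $D_{T-1}\ge b^2$ and $D_0\cdots D_{T-1}=b^{2T}m$. Define radii by $a_T=c_0$ and $a_t=b\,a_{t+1}/D_t$ for $1\le t<T$. They increase with $t$, and
$$
a_t\le c_0b^{-(T-t)},\qquad a_1=c_0b^{-T-1}D/m. \tag{A.1}
$$

**Step 2: the objective.** We specify a unit vector $e$ and a $k$-dimensional subspace $V\perp e$. Write $x_e=\langle e,x\rangle$, $x_\perp=x-x_ee$ and $U=V\oplus\mathbb Re$.

For Theorem 4.1, $f$ is given. Let $e$ be the last coordinate vector and let $V$ be the span of the first $r$ coordinate vectors. Put $g(y)=\xi_1y$ and $\bar{\mathbf H}=\operatorname{diag}(2\mathbf I_r,(1-\xi_1)\mathbf I_{p-r})$.

For Theorem 3.1, let $e$ be the first coordinate vector, $V=e^\perp$, and $f(x)=F(x_e)+\frac12\|x_\perp\|^2$, with $F$ defined as follows. Fix a smooth $\chi_0:\mathbb R\to[-\frac13,1]$ that is supported in $[-\frac13,\frac13]$, equals one near zero, and has integral zero. For $0<y\le D$ put
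$$
\chi(y)=\sum_{t=0}^{T-2}\chi_0\Big(\log\frac y{D_t}\Big),\qquad w_*(y)=\frac{\eta}{1-\xi_1-\xi_2y/D}-1,
$$
$$
w(y)=w_*(y)-w_*(0)+w_*(0)\chi(y),\qquad F'(y)=C_0\,y\exp\int_0^y\frac{w(z)}z\,dz .
$$
Extend $F''$ continuously by constants outside $[0,D]$.

The summands of $\chi$ have disjoint supports contained in $[1,\infty)$. Also $0\le w_*(0)\le2\xi_1$ and $0\le w_*'\le4\xi_2/D$. Hence $-2\xi_1/3\le w\le w_*\le1$, and the integral is bounded by an absolute constant.

On $(0,D]$ we have $F''=(1+w)F'/y$. A suitable absolute $C_0$ therefore gives $2\le F''\le C$, and $F''$ is $C$-Lipschitz. If $\xi_1=1-\eta$, then $w_*(0)=0$ and $F''$ is $(C\xi_2/D)$-Lipschitz. This proves part 3.

Put $g(y)=y-\eta F'(y)/F''(y)$. On $(0,D]$,
$$
\frac{g(y)}y=1-\frac{\eta}{1+w(y)}\in\big[-\xi_1,\ \xi_1+\xi_2y/D\big],
$$
and the upper endpoint is attained wherever $\chi=1$. Outside $[0,D]$, $g$ has slope $1-\eta$. Finally put $\bar{\mathbf H}(x)=\operatorname{diag}(F'(x_e)/x_e,\mathbf I_{p-1})$, defined by continuity at $x_e=0$.

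Both objectives have the following properties.

* **(P1)** $G(x)=g(x_e)e+(1-\eta)x_\perp$. Consequently Assumption 2 holds, and $\|G(x)\|\le\|x\|/2$ on $\mathbb R^p$.
* **(P2)** For $t\le T-2$, $g=\phi$ on $[(1-c)D_t,(1+c)D_t]\cap[0,D]$.
* **(P3)** For $x\in U$, $\nabla f(x)=\bar{\mathbf H}(x)x$. The smallest $p-r$ eigenvalues of $\bar{\mathbf H}(x)$ are equal.
* **(P4)** The matrix $\boldsymbol\Gamma(x)=\mathbf H(x)-\frac\eta2\bar{\mathbf H}(x)$ lies between $\frac14\mathbf H(x)$ and $\frac34\mathbf H(x)$. Also $\mathbf H(x)\succeq\frac12\mathbf I$.

For (P4) along $e$ in Theorem 3.1, use $\eta F'(y)/(yF''(y))=1-g(y)/y\in[\frac12,\frac32]$.

**Step 3: perturbing one step.** Let $\mathbf E_u=eu^T+ue^T$ and
$$
G_u(x)=x-\eta\,\mathbf Q(\mathbf H(x)+\mathbf E_u)\nabla f(x),\qquad x\in U,\quad\|u\|\le1/20 .
$$
We take $u\in V$ for Theorem 4.1 and allow any such $u$ for Theorem 3.1. In both cases $G_u(x)\in U$.

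The spectrum of $\mathbf H(x)$ lies in $[\frac12,1]\cup[2,C]$. The perturbation acts only on an invariant plane containing $e$ and $u$. On that plane, one perturbed eigenvalue is at most $1$ and the other is at least $1.9$. So if $r\le p-2$, the $(r+1)$-th eigenvalue is still exactly $1$.

It follows that $\mathbf Q(\mathbf H(x)+\mathbf E_u)=q(\mathbf H(x)+\mathbf E_u)$, where $q(z)=1/z$ near $[2,C]$ and $q(z)=1$ near $[\frac12,1]$. If $r=p-1$, the same holds with $q(z)=1/z$ near both intervals.

Apply Cauchy's formula on contours at distance $1/4$ from the two intervals, and expand the resolvents. This gives, with an absolute implied constant,
$$
G_u(x)-G_{u'}(x)=\eta\,\mathbf E_{\mathbf J(u-u')}\nabla f(x)+O\big((\|u\|+\|u'\|)\,\|u-u'\|\,\|x\|\big). \tag{A.2}
$$
The linear map $\mathbf J$ consists of the divided differences of $-q$. For Theorem 4.1 it is multiplication by $1/(2+2\xi_1)$. For Theorem 3.1 it is multiplication by $1/F''(x_e)$ on $V$ and by $1/F''(x_e)^2$ on $e$.

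In particular,
$$
\|G_u(x)-G(x)\|\le C\|u\|\|x\|. \tag{A.3}
$$
If $u,u'\in V$ have norm at most $c|x_e|/\|x\|$, the $V$-component of (A.2) gives
$$
\|G_u(x)-G_{u'}(x)\|\ge c\,|x_e|\,\|u-u'\|. \tag{A.4}
$$
At $x=De$, (A.4) holds for all allowed $u,u'$ of norm at most $c$, because $\|\mathbf E_ve\|\ge\|v\|$ for every $v$.

**Step 4: encoding the sub-sample.** Let $n=2m$. Describe $S$ by its vector of counts $\sigma\in\mathbb N^n$. There are $\binom{3m-1}{m}\le8^m$ such vectors.

Draw $y_1,\dots,y_n$ independently and uniformly from the unit ball of $V$. For $\sigma\ne\sigma'$, condition on all of them except one $y_i$ with $\sigma_i\ne\sigma_i'$. Comparing volumes gives
$$
\mathbb P\Big(\Big\|\sum_i(\sigma_i-\sigma_i')y_i\Big\|\le\epsilon\Big)\le\epsilon^k=64^{-m}.
$$
There are fewer than $64^m$ pairs, so we can fix the $y_i$ so that all these norms exceed $\epsilon$.

In Case 2, add $(-1)^ie$ to $y_i$. In both cases, then subtract the average of the $y_i$ from each of them. The separation persists, $\sum_iy_i=0$, and $\|y_i\|\le3$. Define
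$$
\beta=c_04^{-T},\qquad u_\sigma=\frac\beta m\sum_i\sigma_iy_i,\qquad\hat\theta^0=De,\qquad x_{1,\sigma}=G_{u_\sigma}(De).
$$
Since $\mathbb E\|u_\sigma\|^2\le2\beta^2/m$, we have $\|u_\sigma\|\le10\beta/\sqrt m$ with probability at least $49/50$. In Case 1, let $\Sigma$ be the set of such $\sigma$.

In Case 2 we impose one more condition. For these $\sigma$, (A.2) and (P2) give
$$
\langle e,x_{1,\sigma}\rangle=Dd_1+\gamma\beta DZ/m+O(\beta^2D/m),\qquad Z=\sum_{j=1}^m(-1)^{s_j},
$$
where $\gamma\ge c$ does not depend on $\sigma$. The atoms of $Z$ have spacing two and mass at most $m^{-1/2}$. For $m\ge625$, the probability that $Z$ is within $\sqrt m/25$ of $-md_1/(\gamma\beta)$ is therefore at most $2/25$. Exclude these $\sigma$ from $\Sigma$ as well. The remaining ones satisfy $|\langle e,x_{1,\sigma}\rangle|\ge c\beta D_1$.

In both cases $\mathbb P(\sigma\in\Sigma)\ge9/10$. By (A.4) and (A.1), distinct $\sigma,\sigma'\in\Sigma$ satisfy
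$$
\|x_{1,\sigma}-x_{1,\sigma'}\|\ge c\beta\epsilon D/m>2a_1. \tag{A.5}
$$

**Step 5: amplifying the separation.** For $1\le t<T$ we will set $x_{t+1,\sigma}=G_{u_{t,\sigma}}(x_{t,\sigma})$, where $u_{t,\sigma}\in V$ and $\|u_{t,\sigma}\|\le a_t$. We first show that every such choice gives
$$
\|x_{t,\sigma}\|\le2D_t,\qquad|\langle e,x_{t,\sigma}\rangle|\ge c\,c_0D_t\qquad(1\le t<T). \tag{A.6}
$$
In Case 2 this follows from Step 4 and (A.3).

In Case 1, let $\alpha_t=\|x_{t,\sigma}-D_te\|/D_t$. By (A.3), $\alpha_1\le C\beta$. Suppose $t\le T-2$ and $\alpha_t\le c$. By (P1), (P2) and $(1-\eta)D_t\le D_{t+1}$,
$$
\|G(x_{t,\sigma})-D_{t+1}e\|\le4\alpha_tD_{t+1}.
$$
Combining this with (A.3), (A.1) and $D_{t+1}\ge b^2$ gives
$$
\alpha_{t+1}\le4\alpha_t+Ca_tD_t/D_{t+1}\le4\alpha_t+Cc_0b^{-(T-t)} .
$$
By induction, $\alpha_t\le C4^T\beta+Cc_0\sum_{j\ge1}(4/b)^j\le Cc_0$. For small $c_0$ this closes the induction and proves (A.6).

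Now choose the $u_{t,\sigma}$ one at a time, in order of increasing $t$. The ball of radius $a_t$ in $V$ contains at least $\epsilon^{-k}=64^m$ points that are $\epsilon a_t$-separated. Since $a_t\le c_0/b$, (A.6) allows us to apply (A.4). The corresponding candidates for $x_{t+1,\sigma}$ are separated by at least
$$
c\,c_0D_t\,\epsilon a_t=c\,c_0C_1a_{t+1}>4a_{t+1}.
$$
Call a point *occupied* if it is the origin, a previously chosen $x_{t',\sigma'}$, or the negative of such a point. There are at most $2m8^m+1<64^m$ occupied points. Each is within $2a_{t+1}$ of at most one candidate. We can therefore choose a candidate at distance more than $2a_{t+1}$ from all of them.

By this choice and (A.5), the balls $B(x_{t,\sigma},a_t)$ for $1\le t\le T$ and the balls $B(-x_{T,\sigma},a_T)$ are pairwise disjoint. By (P1) and (A.3), their centers have norm at most $3D/4$. So they are also disjoint from $B(De,1)$.

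**Step 6: the functions $f_i$.** We use two kinds of bump centered at a point $x$. With $z=\theta-x$, let
$$
\psi_{x,a,u}(\theta)=\langle e,z\rangle\langle u,z\rangle\Big(1-\frac{\|z\|^2}{a^2}\Big)_+^4,\qquad
\psi_x(\theta)=\frac{c_0^2}{72}\Big(1-\frac{9z^T\boldsymbol\Gamma(x)z}{c_0^2}\Big)_+^4 .
$$
The first is supported in $B(x,a)$ and has Hessian $\mathbf E_u$ at $x$. Its second and third derivatives have operator norms at most $C\|u\|$ and $C\|u\|/a$.

The second is supported in $B(x,c_0)$, because $\boldsymbol\Gamma=\boldsymbol\Gamma(x)\succeq\mathbf I/8$. Its third derivative is at most $C/c_0$. With $v=9z^T\boldsymbol\Gamma z/c_0^2\le1$,
$$
\nabla^2\psi_x(\theta)=-(1-v)^3\boldsymbol\Gamma+\frac{54}{c_0^2}(1-v)^2\,\boldsymbol\Gamma zz^T\boldsymbol\Gamma .
$$
The last term lies between $0$ and $6v(1-v)^2\boldsymbol\Gamma\preceq\boldsymbol\Gamma$. Hence $-\boldsymbol\Gamma\preceq\nabla^2\psi_x\preceq\boldsymbol\Gamma$, and $\nabla^2\psi_x(x)=-\boldsymbol\Gamma$.

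Suppose $\sigma$ has $j\le m$ nonzero entries. Put $\omega_i(\sigma)=1$ if $\sigma_i>0$, and $\omega_i(\sigma)=-j/(2m-j)$ otherwise. Then $|\omega_i(\sigma)|\le1$ and $\sum_i\omega_i(\sigma)=0$. Define
$$
f_i=f+\psi_{De,\,1,\,\beta y_i}+\sum_{\sigma\in\Sigma}\omega_i(\sigma)\Big\{\sum_{t=1}^{T-1}\psi_{x_{t,\sigma},\,a_t,\,u_{t,\sigma}}+\psi_{x_{T,\sigma}}+\psi_{-x_{T,\sigma}}\Big\}.
$$
The average of the $f_i$ is exactly $f$. The bumps have disjoint supports, so each $\nabla^2f_i$ is bounded and Lipschitz with absolute constants.

Bumps of the first kind change the Hessian by at most $Cc_0$. On the support of $\psi_x$, (P4) gives $\nabla^2f_i\succeq\frac14\mathbf H(x)-Cc_0\mathbf I$. Hence $\nabla^2f_i\succeq\mathbf I/16$ everywhere.

**Step 7: the iterates.** Suppose the counts of $S$ are $\sigma\in\Sigma$. Every sampled index has $\omega_i(\sigma)=1$, so
$$
\mathbf H_S(De)=\mathbf H(De)+\mathbf E_{u_\sigma},\qquad\mathbf H_S(x_{t,\sigma})=\mathbf H(x_{t,\sigma})+\mathbf E_{u_{t,\sigma}}\quad(1\le t<T).
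$$
Therefore $\hat\theta^t=x_{t,\sigma}$ for $1\le t\le T$.

At $x=\pm x_{T,\sigma}$ we have $\mathbf H_S(x)=\frac\eta2\bar{\mathbf H}(x)$. By (P3), thresholding leaves this matrix unchanged, and the next iterate is $x-2x=-x$. Since $\|x_{T,\sigma}\|>2c_0$, part 1 follows.

For independent sub-samples of size $m'$, apply (P1), Lemma B.1, and Lemma B.2 with $\tau_0=1/16$. They give
$$
\mathbb E\big[\|\hat\theta^{t+1}\|\,\big|\,\hat\theta^t\big]\le\Big(\tfrac12+C\big(\log(p)/m'\big)^{1/4}\Big)\|\hat\theta^t\|,
$$
which proves part 2. ∎

### A.2 Proof of Lemma 3.2

Let $\mathbf W_j(\theta)=\nabla^2f_{s_j}(\theta)-\mathbf H(\theta)$. For fixed $\theta$, these matrices are independent, centered and bounded by $K$. They are $2M$-Lipschitz in $\theta$. For $B\subset[m]$, put $\vartheta_B=\mathbb E[\vartheta\mid s_j,\ j\notin B]$, which lies in $\mathcal B$ by convexity.

Split $[m]$ repeatedly in half to obtain a binary tree of depth $\lceil\log_2m\rceil$ whose leaves are singletons. Let $B'$ denote the parent of a node $B$. Telescoping along each branch gives
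$$
\sum_j\mathbf W_j(\vartheta)=\sum_j\mathbf W_j(\vartheta_{[m]})+\sum_{B\ne[m]}\sum_{j\in B}\big\{\mathbf W_j(\vartheta_B)-\mathbf W_j(\vartheta_{B'})\big\}+\sum_j\big\{\mathbf W_j(\vartheta)-\mathbf W_j(\vartheta_{\{j\}})\big\}.
$$
The last sum has norm at most $2Mam$. Each probabilistic bound below fails with probability at most $\delta/(4m)$, and there are fewer than $4m$ of them.

The point $\vartheta_{[m]}$ is deterministic, so Lemma B.1 bounds the first sum by $CK\sqrt{m\ell}$.

Fix a node $B\neq[m]$. Given the indices outside $B'$, the function $\vartheta_B$ is $a$-stable with mean $\vartheta_{B'}$. The Efron–Stein inequality bounds the conditional mean of $\|\vartheta_B-\vartheta_{B'}\|^2$ by $|B'|a^2$. McDiarmid's inequality then gives $\|\vartheta_B-\vartheta_{B'}\|\le Ca\sqrt{|B'|\ell}$.

Given the indices outside $B$, both $\vartheta_B$ and $\vartheta_{B'}$ are fixed. Lemma B.1 therefore bounds the inner sum for $B$ by
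$$
CM\|\vartheta_B-\vartheta_{B'}\|\sqrt{|B|\ell}\le CMa|B'|\ell .
$$
Finally, $\sum_B|B'|\le2m\lceil\log_2m\rceil\le Cm\ell$. Dividing by $m$ completes the proof. ∎

### A.3 Proof of Theorem 3.3

Translate and rescale so that $\theta_*=0$ and $\lambda=M=1$. Then $D=\rho$ and $K=\kappa$. With $\mathbf Q_{1/2}$ as in Lemma B.2, put
$$
\Delta_S(\theta)=\|\mathbf H_S(\theta)-\mathbf H(\theta)\|,\qquad G_S(\theta)=\theta-\eta\,\mathbf Q_{1/2}(\mathbf H_S(\theta))\nabla f(\theta).
$$
Whenever $\Delta_S(\theta)\le1/2$, this is the unprojected NewSamp step. Lemma B.2 and $\|\nabla f(\theta)\|\le\kappa\|\theta\|$ give
$$
\|G_S(\theta)\|\le\phi(\|\theta\|)+\Lambda\Delta_S(\theta)\|\theta\|,\qquad\theta\in\mathcal B. \tag{A.7}
$$
If $S,S'$ differ in one index and $\theta,\theta'\in\mathcal B$ have norm at most $R$, the same lemma gives
$$
\|G_S(\theta)-G_{S'}(\theta')\|\le\Lambda(1+R)\|\theta-\theta'\|+\Lambda^2R/m. \tag{A.8}
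$$
We introduce a clipped iteration that is stable for every $S$. We then show that, with high probability, the clipping never acts.

**Step 1: scales.** Let $\nu=\Lambda^2m^{-1/2}\le\Lambda^{-1/2}$, $\zeta=\Lambda^{-4}$ and $\rho_t=\rho d_t$. Put $\bar\rho_1=\rho\max\{d_1,m^{-1/2}\}$, and $\bar\rho_t=\rho_t$ for $t\ne1$. Let $T\le\lceil\log_2m\rceil$ be the first index with $\bar\rho_T\le\zeta$. Then
$$
\bar\rho_0\cdots\bar\rho_{T-1}\le\Lambda^{-10T}m. \tag{A.9}
$$
This is trivial for $T=0$. If $d_1\ge m^{-1/2}$, it follows from $\rho\le\Lambda^{-10}\Psi_T$. Otherwise $\rho_2\le\rho/m\le\zeta$, so $T\le2$, and it follows from $\rho\le\Lambda^{-10}m^{3/4}$.

The bounds $\Psi\le\Psi_2$ and $\Psi\le m$ also give
$$
\nu\rho_1\le\Lambda^{-8},\qquad\nu^2\rho\le\Lambda^{-6}. \tag{A.10}
$$
Define $R_0=\rho$, $R_1=\rho_1+\nu\rho$, and $R_t=\rho_t+\zeta$ for $t\ge2$. Then $R_t\le\rho$ for $t\le T$. Moreover $R_t\le2\Lambda^2\bar\rho_t$ for $t<T$, and $R_T\le2\Lambda^{-2}$.

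**Step 2: stability.** Let $\tilde\theta^0=\hat\theta^0$. For $t<T$, let $\tilde\theta^{t+1}$ be the projection of $G_S(\tilde\theta^t)$ onto $\{\theta\in\mathcal C:\|\theta\|\le R_{t+1}\}$.

Put $a_0=1/m$ and $a_{t+1}=\Lambda^6\bar\rho_ta_t$. These numbers increase up to time $T$, and (A.9) gives $a_T\le\Lambda^{-4}$. Projections are nonexpansive. So by (A.8) and induction, $\tilde\theta^t$ is $a_t$-stable, since for $t<T$
$$
\Lambda(1+R_t)a_t+\Lambda^2R_t/m\le(\Lambda^5+2\Lambda^3+2\Lambda^4)\bar\rho_ta_t\le a_{t+1}.
$$

Apply Lemma 3.2, with failure probability $\delta/m$, to the origin and to each $\tilde\theta^t$ with $t<T$. With probability at least $1-\delta$,
$$
\Lambda\Delta_S(0)\le\nu,\qquad\Lambda\Delta_S(\tilde\theta^t)\le\nu+\Lambda^3a_t\mathbb 1_{\{t\ge1\}}\quad(t<T). \tag{A.11}
$$
We work on this event.

**Step 3: the clipping does not act.** We claim that $\|G_S(\tilde\theta^t)\|\le R_{t+1}$ for $t<T$. For $t=0$ this is immediate from (A.7) and (A.11).

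Let $1\le t<T$. If $t\ge2$, then $R_t\le2\rho_t\le\rho_1$. Together with (A.10), this gives for every such $t$
$$
(\nu+\Lambda^3a_t)R_t\le2\Lambda^{-6}+2a_{t+1}/\Lambda\le\zeta/2 .
$$
It remains to check that $\phi(R_t)\le\rho_{t+1}+\zeta/2$.

* For $t=1$, we have $\phi'\le2d_1$ on $[0,\rho]$. Hence $\phi(R_1)\le\rho_2+2\nu\rho_1$, and (A.10) applies.
* For $t\ge2$, we have $R_t\le\rho/2$, and $\phi'\le1/2$ on $[0,\rho/2]$.

This proves the claim. Since $0\in\mathcal C$, the point $\mathcal P_{\mathcal C}(G_S(\tilde\theta^t))$ also has norm at most $R_{t+1}$, so it equals $\tilde\theta^{t+1}$.

By (A.11), $\Lambda\Delta_S(\tilde\theta^t)\le1/4$ for $t<T$. Hence $\hat\theta^t=\tilde\theta^t$ for $t\le T$, and by (A.7) each of these steps contracts by $3/4$.

**Step 4: later iterations.** Every $\theta\in\mathcal B$ with $\|\theta\|\le2\Lambda^{-2}$ satisfies
$$
\Lambda\Delta_S(\theta)\le\Lambda\Delta_S(0)+2\Lambda\|\theta\|\le\nu+4/\Lambda\le1/4 .
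$$
The iterate $\hat\theta^T$ lies in this set. By (A.7), all later steps also contract by $3/4$.

**The covering condition.** The second bound of Lemma B.2 gives $\|G_S(\theta)-G(\theta)\|\le C\kappa^{3/2}\Delta_S(\theta)^{1/2}\|\theta\|$. So it suffices to have $\sup_{\mathcal B}\Delta_S\le c\kappa^{-3}$. The function $\Delta_S$ is $2$-Lipschitz, and $\mathcal B$ has a $(c\kappa^{-3}/4)$-net with at most $(1+C\kappa^3\rho)^p$ points. Lemma B.1 and a union bound over the net complete the proof. ∎

### A.4 Proof of Corollaries 3.4 and 3.5

Corollary 3.4 follows from Theorem 3.1 and Theorem 3.3 with $\delta=1/2$. For its second line, use the covering condition, and note that $\log\Psi\le\log m\le2m/p$ when $m\ge p\log p$.

For Corollary 3.5, take the problem of Theorem 3.1 with $\eta=1$ and $\xi_1=\xi_2=0$. Let $\mathcal C$ be the ball of radius $D$. Draw $N$ observations independently and uniformly from its $2m$ functions, and use the first $m$ as the fixed sub-sample. This setting satisfies the hypotheses of [EM15, Theorem 3.4].

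The empirical objective is the quadratic $f$ plus finitely many bumps, whose coefficients tend to zero almost surely as $N\to\infty$. Hence its minimizer and the Lipschitz constant of its Hessian tend to zero. By continuity, the iterates up to time $T+1$ converge to those of Section A.1.

So, with probability at least $9/10$, the ratio of the errors at times $T+1$ and $T$ tends to one. On the same event, the ratio $\lambda_p/\lambda_{r+1}$ for the sub-sampled Hessian at time $T$ tends to one, by (P3). In the limit, only the sampling term remains in the bound of [EM15], and a valid bound needs this term to be at least one. But $\log(\rho^2m)\le Cm/p$, so the term is at most an absolute constant. ∎

## B Useful lemmas

**Lemma B.1** (Matrix Hoeffding inequality [Tro12]). *Let $\mathbf X_1,\dots,\mathbf X_N$ be independent, centered, symmetric $p\times p$ matrices with $\|\mathbf X_j\|\le L$. Then*
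$$
\mathbb P\Big(\Big\|\sum_j\mathbf X_j\Big\|\ge x\Big)\le2p\exp\Big(-\frac{x^2}{8NL^2}\Big).
$$

**Lemma B.2.** *Let $0<\tau_0\le1\le\kappa$. Define $\mathbf Q_{\tau_0}(\mathbf A)$ like $\mathbf Q(\mathbf A)$, but with threshold $\tau(\mathbf A)=\max\{\lambda_{r+1}(\mathbf A),\tau_0\}$. For $0\preceq\mathbf A,\mathbf B\preceq\kappa\mathbf I$,*
$$
\|\mathbf Q_{\tau_0}(\mathbf A)-\mathbf Q_{\tau_0}(\mathbf B)\|\le C\tau_0^{-2}\min\Big\{\log(p)\,\|\mathbf A-\mathbf B\|,\ \sqrt{\kappa\|\mathbf A-\mathbf B\|}\Big\}.
$$

*Proof.* With $\tau=\tau(\mathbf A)$, we have
$$
\mathbf Q_{\tau_0}(\mathbf A)^{-1}=\tfrac12\big(\mathbf A+\tau\mathbf I+|\mathbf A-\tau\mathbf I|\big)\succeq\tau_0\mathbf I .
$$
Inversion is $\tau_0^{-2}$-Lipschitz on such matrices, and $\tau(\cdot)$ is $1$-Lipschitz by Weyl's inequality. It remains to control the matrix absolute value.

On symmetric matrices, the absolute value is $Cs^2/(s-1)$-Lipschitz in the Schatten $s$-norm for $1<s<\infty$ [CMPS14]. Taking $s=2+\log p$ gives $\||\mathbf X|-|\mathbf Y|\|\le C\log(p)\|\mathbf X-\mathbf Y\|$, and hence the first bound.

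The second bound follows from $\||\mathbf X|-|\mathbf Y|\|^2\le\|\mathbf X^2-\mathbf Y^2\|$ [Bha97, Theorem X.1.1], together with $\|\mathbf X^2-\mathbf Y^2\|\le(\|\mathbf X\|+\|\mathbf Y\|)\|\mathbf X-\mathbf Y\|$. ∎
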